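# A SHORT PROOF OF THE RISK BOUND FOR MIXTURE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rakhlin, Panchenko and Mukherjee bounded the Kullback–Leibler risk of maximum likelihood and greedy mixture estimates in terms of the entropy integral of the base class. We give a short, self-contained proof of their theorem. The logarithm of a mixture is expanded in a series whose terms are mixtures of products of the components, and these products inherit their nets from the base class. No contraction principle, concentration inequality or approximation theorem for the target density is needed. The constants are explicit, and the target density is arbitrary.

**Mathematics Subject Classification.** 62G05, 62G07, 62G20.

**Keywords and phrases.** Mixture models, greedy likelihood maximization, entropy integral.

## 1. Introduction

Let $x_1,\dots,x_n$ be independent observations with an unknown density $f$ relative to a $\sigma$-finite measure $\lambda$ on a measurable space $\mathcal X$. We wish to estimate $f$ by a finite mixture. Write

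$$Pu=\int uf\,d\lambda,\qquad P_nu=\frac1n\sum_{i=1}^n u(x_i).$$

The loss of an estimate $g$ is the Kullback–Leibler divergence $D(f\|g)=P\log(f/g)$.

The components come from a class of densities $\mathcal H=\{\phi_\theta:\theta\in\Theta\}$ such that, for some $0<a<b$,

$$a\le\phi_\theta(x)\le b\qquad\text{for all }\theta\in\Theta,\ x\in\mathcal X. \tag{1}$$

Let $\mathcal C_k$ be the set of convex combinations of $k$ elements of $\mathcal H$. Let $\mathcal C$ be the set of all mixtures $\int\phi_\theta\,\mu(d\theta)$, where $\mu$ is a probability measure, and put $D(f\|\mathcal C)=\inf_{g\in\mathcal C}D(f\|g)$.

Two estimates are considered. A *maximum likelihood estimate* (MLE) $\hat f_k$ maximizes $P_n\log h$ over $h\in\mathcal C_k$. A *greedy estimate* $\hat f_k$ is the $k$th term of any sequence in $\mathcal C$ satisfying

$$P_n\log\hat f_j\ \ge\ \sup_{\alpha\in[0,1],\,\theta\in\Theta}P_n\log\big((1-\alpha)\hat f_{j-1}+\alpha\phi_\theta\big),\qquad j\ge2. \tag{2}$$

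For a class of functions $\mathcal G$, let $\mathcal D(\mathcal G,\epsilon,d_n)$ be the least number of closed $\epsilon$-balls, centered in $\mathcal G$, that cover $\mathcal G$ in the distance $d_n(u,v)=(P_n(u-v)^2)^{1/2}$. Set

$$J(\mathcal G)=\int_0^\infty\log^{1/2}\mathcal D(\mathcal G,\epsilon,d_n)\,d\epsilon .$$

For $\mathcal G=\mathcal H$ the integrand vanishes when $\epsilon\ge b$. As usual, we assume that $\phi_\theta(x)$ is jointly measurable and that the estimates, suprema and covering numbers below are measurable.

For parametric families with Lipschitz log-densities, Li and Barron [8] bounded the excess risk of both estimates by $O(1/k+k\log n/n)$. The following theorem removes $k$ from the second term.

**Theorem 1.1** (Rakhlin, Panchenko and Mukherjee [11, Th. 2.1]). *Assume (1) and $a\le f\le b$. There are $c_1,c_2$, depending only on $a$ and $b$, such that every MLE or greedy estimate satisfies*

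$$\mathbb E\,D(f\|\hat f_k)-D(f\|\mathcal C)\le\frac{c_1}{k}+\frac{c_2}{\sqrt n}\,\mathbb E\int_0^b\log^{1/2}\mathcal D(\mathcal H,\epsilon,d_n)\,d\epsilon .$$

## 2. Main results

We prove Theorem 1.1 in the following form.

**Theorem 2.1.** *Assume (1). For every density $f$, all $n,k\ge1$, and every MLE or greedy estimate $\hat f_k$,*

$$\mathbb E\,D(f\|\hat f_k)\le D(f\|\mathcal C)+\frac{2b^2}{a^2k}+\frac{12\sqrt b}{a^{3/2}}\,\frac{\mathbb EJ(\mathcal H)}{\sqrt n}. \tag{3}$$

The tail bound and the parametric rate of [11] also follow.

**Corollary 2.2.** *In the setting of Theorem 2.1, let $t>0$. With probability at least $1-e^{-t}$, the loss $D(f\|\hat f_k)$ is at most the right side of (3) plus $2\sqrt2\,\log(b/a)\sqrt{t/n}$.*

**Corollary 2.3.** *Suppose also that $\Theta\subset\mathbb R^d$ is a cube of side $A>0$, and that $\sup_x|\log\phi_\theta(x)-\log\phi_{\theta'}(x)|\le B\|\theta-\theta'\|_1$ for some $B>0$ and all $\theta,\theta'$. Then*

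$$\mathbb E\,D(f\|\hat f_k)\le D(f\|\mathcal C)+\frac{2b^2}{a^2k}+12\Big(\frac ba\Big)^{3/2}\sqrt{\frac{d\,(1+\log(1+ABd))}{n}} .$$

**Remark 2.4.** Since $\sqrt b/a^{3/2}\le b/a^2$, Theorem 2.1 and Corollary 2.2 imply both explicit bounds of [11, Rem. 2.4]. If the centers of the covering balls may lie outside $\mathcal H$, then (3) holds with 24 in place of 12, because such an $\epsilon$-cover yields a $2\epsilon$-cover centered in $\mathcal H$.

## 3. Discussion of the results

The difficulty in Theorem 1.1 is that $\hat f_k$ ranges over $\mathcal C$, while the bound may involve only the entropy of $\mathcal H$. The functional $h\mapsto(P_n-P)h$ is linear, so it has the same supremum on both classes. The log-likelihood is not linear.

In [11] the logarithm is removed by the contraction principle of Ledoux and Talagrand [7, Th. 4.12]. That proof applies McDiarmid's inequality [9], symmetrizes, contracts twice and invokes Dudley's entropy bound. It then imports two approximation bounds of Li and Barron and integrates the tail. The argument can be shortened by working in expectation and contracting only once, which even gives a constant of order $1/a$ in place of our $\sqrt b/a^{3/2}$. The central step of the shortened argument, however, is still a comparison theorem for Rademacher processes.

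Here that theorem is replaced by the pointwise identity (4), which is the Taylor series of the logarithm. Each term of the series is an average of products of $m$ functions $1-\phi_\theta/b$, and an average is at most a supremum. The passage to products costs a power of $m$, which the geometric decay of the series absorbs. This whole reduction is deterministic. The only probabilistic tool left in Theorem 2.1 is the classical entropy bound for a general class of functions, which we prove in the Appendix.

We also compare $\hat f_k$ directly with a fixed $g\in\mathcal C$, and we bound deviations on one side only. So we never approximate $f$ by a $k$-component mixture or divide by $f$. Nor does a separate term $c/\sqrt n$ arise. In [11] such a term is absorbed into the entropy term in the last step, which requires a lower bound on $\mathbb EJ(\mathcal H)$.

The individual devices are known. Expanding the logarithm of an average and writing its powers as averages over independent copies is standard for diluted spin glasses; see Franz and Leone [5] and Panchenko and Talagrand [10, Sect. 2]. Vardi, Shamir and Srebro [13] use power series to bound Rademacher averages of networks with analytic activations. We have not seen this device applied to Theorem 1.1. Lemma 4.2 is the near-maximum-likelihood property of Li and Barron [8] with a different constant. Its proof is the usual greedy recursion of Frank and Wolfe [4], Jones [6] and Zhang [14].

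The closest later work is by Chong, Nguyen and Nguyen [1], who adapt the approach of [8, 11, 14] to a lifted divergence. Their bound has supremum-norm covering numbers and a separate term of order $1/\sqrt n$. For finite $\mathcal H$, refined oracle inequalities are given by Dalalyan and Sebbar [2].

## 4. Proofs

Condition (1) is assumed throughout, so every element of $\mathcal C$ takes values in $[a,b]$. We begin with the uniform deviation of the log-likelihood.

**Theorem 4.1.** *For every density $f$,*

$$\mathbb E\sup_{h\in\mathcal C}\,(P_n-P)\log h\le\frac{12\sqrt b}{a^{3/2}}\,\frac{\mathbb EJ(\mathcal H)}{\sqrt n}.$$

*Proof.* Put $\psi_\theta=1-\phi_\theta/b$ and $\rho=1-a/b$, so that $0\le\psi_\theta\le\rho<1$. Let $\mathcal G_m$ be the class of all products $\psi_{\theta_1}\cdots\psi_{\theta_m}$. For $h=\int\phi_\theta\,\mu(d\theta)$,

$$\log\frac bh=\sum_{m\ge1}\frac1m\Big(1-\frac hb\Big)^m=\sum_{m\ge1}\frac1m\int\psi_{\theta_1}\cdots\psi_{\theta_m}\,\mu(d\theta_1)\cdots\mu(d\theta_m). \tag{4}$$

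Functions in $\mathcal G_m$ take values in $[0,\rho^m]$, so sums, integrals and expectations may be interchanged. Apply $P-P_n$ to (4) and bound each average by a supremum:

$$\sup_{h\in\mathcal C}\,(P_n-P)\log h\le\sum_{m\ge1}\frac1m\sup_{u\in\mathcal G_m}(P-P_n)u. \tag{5}$$

Fix an $\epsilon$-net of $\mathcal H$. In a product from $\mathcal G_m$, replace the $\phi_{\theta_j}$ one at a time by nearest points of the net. Each replacement moves the product by at most $\rho^{m-1}\epsilon/b$ in $d_n$. Hence

$$\mathcal D\Big(\mathcal G_m,\frac{m\rho^{m-1}}{b}\,\epsilon,\,d_n\Big)\le\mathcal D(\mathcal H,\epsilon,d_n)^m,\qquad\text{and so}\qquad J(\mathcal G_m)\le\frac{m^{3/2}\rho^{m-1}}{b}\,J(\mathcal H).$$

By Lemma A.1, the expectation of the right side of (5) is at most

$$\frac{12\,\mathbb EJ(\mathcal H)}{b\sqrt n}\sum_{m\ge1}\sqrt m\,\rho^{m-1}.$$

By the Cauchy–Schwarz inequality, the last sum is at most $\big(\sum\rho^{m-1}\big)^{1/2}\big(\sum m\rho^{m-1}\big)^{1/2}=(b/a)^{3/2}$. $\square$

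Next we show that both estimates nearly maximize the likelihood over all of $\mathcal C$.

**Lemma 4.2.** *Let $\hat f_k$ be an MLE or a greedy estimate, and let $K=b^2/a^2$. For every sample and every $g\in\mathcal C$, we have $P_n\log(g/\hat f_k)\le2K/k$.*

*Proof.* Write $g=\int\phi_\theta\,\mu(d\theta)$ and $\Delta(h)=P_n\log(g/h)$. Given $h\in\mathcal C$ and $\alpha\in[0,1]$, let $v_\theta=(1-\alpha)h+\alpha\phi_\theta$. The $\mu$-average of $v_\theta$ is $v=(1-\alpha)h+\alpha g$, and $|v_\theta-v|\le\alpha b$. Since $\log''\ge-1/a^2$ on $[a,b]$, Taylor's formula gives

$$\log v_\theta\ge\log v+\frac{v_\theta-v}{v}-\frac{K\alpha^2}{2}.$$

The linear term has $\mu$-average zero. By concavity of the logarithm,

$$\inf_\theta\Delta(v_\theta)\le\Delta(v)+\frac{K\alpha^2}2\le(1-\alpha)\Delta(h)+\frac{K\alpha^2}{2}. \tag{6}$$

In the greedy case, set $\delta_j=\Delta(\hat f_j)$, take $h=\hat f_{j-1}$ in (6) and use (2). For the MLE, set $\delta_j=\inf_{\mathcal C_j}\Delta$ and take the infimum in (6) over $h\in\mathcal C_{j-1}$, noting that then $v_\theta\in\mathcal C_j$. In both cases $\delta_k=\Delta(\hat f_k)$, and $\delta_j\le(1-\alpha)\delta_{j-1}+K\alpha^2/2$ for $j\ge2$. The choice $\alpha=2/j$ gives

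$$j(j-1)\,\delta_j\le(j-1)(j-2)\,\delta_{j-1}+2K .$$

Summing over $j=2,\dots,k$ yields $\delta_k\le2K/k$ for $k\ge2$. Finally, $\delta_1\le\log(b/a)\le2K$. $\square$

Theorem 2.1 follows at once.

*Proof of Theorem 2.1.* Fix $g\in\mathcal C$. By Lemma 4.2,

$$\begin{aligned}
D(f\|\hat f_k)&=D(f\|g)+P_n\log\frac g{\hat f_k}+(P_n-P)\log\frac{\hat f_k}{g}\\
&\le D(f\|g)+\frac{2b^2}{a^2k}+\sup_{h\in\mathcal C}\,(P_n-P)\log h-(P_n-P)\log g .
\end{aligned} \tag{7}$$

The last term has mean zero. Take expectations, apply Theorem 4.1, and take the infimum over $g$. $\square$

It remains to derive the corollaries. The first uses the standard bounded differences argument [9].

*Proof of Corollary 2.2.* The last two terms of (7) together equal $Z=\sup_{h\in\mathcal C}(P_n-P)\log(h/g)$. Changing one observation changes $Z$ by at most $c=2\log(b/a)/n$. By independence, the increments of the martingale $\mathbb E[Z\mid x_1,\dots,x_i]$ lie in $[-c,c]$. By convexity, a centered variable $Y\in[-c,c]$ satisfies $\mathbb Ee^{sY}\le\cosh(sc)\le e^{s^2c^2/2}$. Successive conditioning gives $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{ns^2c^2/2}$, and Markov's inequality with $s=c^{-1}\sqrt{2t/n}$ gives

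$$\mathbb P\big(Z>\mathbb EZ+c\sqrt{2nt}\big)\le e^{-t}.$$

Together with (7) and Theorem 4.1, this is the claim with $D(f\|g)$ in place of $D(f\|\mathcal C)$. Now let $D(f\|g)$ decrease to $D(f\|\mathcal C)$ along a sequence. The events on which the corresponding bounds fail increase, so their union has probability at most $e^{-t}$. $\square$

*Proof of Corollary 2.3.* By (1), $|\phi_\theta-\phi_{\theta'}|\le bB\|\theta-\theta'\|_1$. For $0<\epsilon\le b$, divide $\Theta$ into $q^d$ equal cubes, where $q=\lceil ABd\,b/\epsilon\rceil\le(1+ABd)\,b/\epsilon$. Their centers give an $\epsilon$-net of $\mathcal H$. By Jensen's inequality,

$$J(\mathcal H)\le b\int_0^1\Big(d\log\frac{1+ABd}{s}\Big)^{1/2}ds\le b\sqrt{d\,(1+\log(1+ABd))}.$$

Substitute this in (3). $\square$

## 5. Appendix A

The following is Dudley's entropy bound [3] for empirical processes. We include the textbook proof by symmetrization and chaining (see [12, Chaps. 2.2–2.3]), so that nothing above rests on a quoted result.

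**Lemma A.1.** *For every nonempty, uniformly bounded class $\mathcal G$ of measurable functions,*

$$\mathbb E\sup_{u\in\mathcal G}\,(P-P_n)u\le\frac{12}{\sqrt n}\,\mathbb EJ(\mathcal G).$$

*Proof.* Let $(x_i')$ be an independent copy of the sample, let $(\sigma_i)$ be independent uniform signs, and put $R(u)=\frac1n\sum_i\sigma_iu(x_i)$. Exchanging $x_i$ and $x_i'$ preserves the joint law of the two samples. With Jensen's inequality, this gives

$$\mathbb E\sup_u(P-P_n)u\le\mathbb E\sup_u\frac1n\sum_i\big(u(x_i')-u(x_i)\big)=\mathbb E\sup_u\frac1n\sum_i\sigma_i\big(u(x_i')-u(x_i)\big)\le2\,\mathbb E\sup_uR(u).$$

Now fix a sample for which $J(\mathcal G)<\infty$. If $w_1,\dots,w_N$ satisfy $P_nw_l^2\le r^2$, then Jensen's inequality and $\cosh y\le e^{y^2/2}$ give

$$\mathbb E_\sigma\max_lR(w_l)\le\inf_{s>0}\frac1s\log\sum_l\mathbb E_\sigma e^{sR(w_l)}\le\inf_{s>0}\Big(\frac{\log N}s+\frac{sr^2}{2n}\Big)=r\sqrt{\frac{2\log N}n}. \tag{8}$$

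Let $r_0$ exceed the diameter of $\mathcal G$, and put $r_j=2^{-j}r_0$. Let $T_j\subset\mathcal G$ be an $r_j$-net of least size, and put $M_j=\mathbb E_\sigma\max_{T_j}R$. Then $M_0=0$, because $T_0$ is a single point. Apply (8) to the differences between the points of $T_j$ and their nearest points in $T_{j-1}$. Since $r_{j-1}=4(r_j-r_{j+1})$,

$$M_j-M_{j-1}\le r_{j-1}\sqrt{\frac{2\log|T_j|}{n}}\le\frac{4\sqrt2}{\sqrt n}\int_{r_{j+1}}^{r_j}\log^{1/2}\mathcal D(\mathcal G,\epsilon,d_n)\,d\epsilon .$$

Thus $M_j\le4\sqrt2\,J(\mathcal G)/\sqrt n$ for all $j$. Also $|R(u)-R(v)|\le d_n(u,v)$, so $\mathbb E_\sigma\sup_{\mathcal G}R\le M_j+r_j$. Let $j\to\infty$, average over the sample, and use $8\sqrt2<12$. $\square$

## References

[1] M.C. Chong, H.D. Nguyen and T.T. Nguyen, Risk bounds for mixture density estimation on compact domains via the $h$-lifted Kullback–Leibler divergence. *Trans. Mach. Learn. Res.* (2024). arXiv:2404.12586.

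[2] A.S. Dalalyan and M. Sebbar, Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Math. Stat. Learn.* **1** (2018) 1–35.

[3] R.M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1** (1967) 290–330.

[4] M. Frank and P. Wolfe, An algorithm for quadratic programming. *Naval Res. Logist. Quart.* **3** (1956) 95–110.

[5] S. Franz and M. Leone, Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.* **111** (2003) 535–564.

[6] L.K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Stat.* **20** (1992) 608–613.

[7] M. Ledoux and M. Talagrand, *Probability in Banach Spaces.* Springer (1991).

[8] J. Li and A. Barron, Mixture density estimation, in *Advances in Neural Information Processing Systems 12* (1999) 279–285.

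[9] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (1989) 148–188.

[10] D. Panchenko and M. Talagrand, Bounds for diluted mean-fields spin glass models. *Probab. Theory Related Fields* **130** (2004) 319–336.

[11] A. Rakhlin, D. Panchenko and S. Mukherjee, Risk bounds for mixture density estimation. *ESAIM: PS* **9** (2005) 220–229.

[12] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes.* Springer (1996).

[13] G. Vardi, O. Shamir and N. Srebro, The sample complexity of one-hidden-layer neural networks, in *Advances in Neural Information Processing Systems 35* (2022). arXiv:2202.06233.

[14] T. Zhang, Sequential greedy approximation for certain convex optimization problems. *IEEE Trans. Inform. Theory* **49** (2003) 682–691.
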